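# Instance-Optimal Decentralized Learning in General-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a leader and a follower, both learning from bandit feedback, need to converge in a repeated general-sum Stackelberg game. The model is that of Yu and Chen (2024): the leader sees only its own rewards, and the follower either learns to best respond or learns to manipulate. For $A\times B$ games with gaps of order $\varepsilon$, they prove last-iterate convergence after $\tilde O(AB/\varepsilon^5)$ rounds, using a leader tuned to the gaps and the horizon. We first obtain $\tilde O(AB/\varepsilon^2)$ in both settings without this knowledge, which is optimal in the worst case. Our main result identifies the optimal convergence time of each individual Bernoulli game with means in $[1/4,3/4]$. For small failure probability $\delta$, it is $(H+\Pi)\log(1/\delta)$ up to universal constants. Here $H$ is the complexity for a central controller and $\Pi$ is the price of not seeing the follower's actions. Both terms are explicit, and the second can exceed the first by a factor of order $B$.

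## 1 Introduction

In a Stackelberg game a leader moves first, and a follower replies after seeing the move. Such games model taxation, pricing and security, where the two sides have different payoffs and often have to learn them through play. The leader's task is then harder than an ordinary bandit problem, because the value of each action depends on a reply that the follower is still learning.

Yu and Chen (2024) study this problem with pure strategies and no central controller. With **limited information**, the follower sees only its own rewards, and play should converge to the Stackelberg equilibrium. With **side information**, the follower also sees the leader's rewards and steers play to its best manipulation pair. For gaps of order $\varepsilon$, their UCB-based results (Theorems 3 and 5) need on the order of $AB\varepsilon^{-5}\log(ABT/\delta)$ rounds, and the leader's bonus depends on the gaps and the horizon $T$. Their EXP3-based results (Theorems 2 and 4) need no gaps, but leave an error probability of order $T^{-1/3}$.

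Unknown gaps are the real obstacle. The leader sees neither the follower's actions nor its rewards, so it cannot tell whether the follower has finished learning. Table 1 shows what this costs.

| Leader / Follower | $b_1$ | $b_2,\dots,b_{B-1}$ | $b_B$ |
|---|---|---|---|
| $a_1$ | $(\frac12+\varepsilon,\ \frac34)$ | $(\frac12+\varepsilon,\ \frac14)$ | $(\frac12+\varepsilon-\kappa,\ \frac14)$ |
| $a_2$ | $(\frac12,\ \frac34)$ | $(\frac12,\ \frac14)$ | $(\frac12,\ \frac14)$ |

*Table 1: Mean rewards (leader, follower), with $0<\varepsilon\le\frac14$ and $0\le\kappa\le\frac14$.*

The equilibrium is $(a_1,b_1)$, and a central controller finds it in about $(B+\varepsilon^{-2})\log(1/\delta)$ rounds. If $\kappa=0$, the leader's rewards reveal nothing about the follower. The leader must allow for a follower that is still undecided among $B$ replies to $a_2$, one of which would make $a_2$ optimal. Excluding this takes $B\varepsilon^{-2}\log(1/\delta)$ rounds. If $\kappa>0$, the follower can use $b_B$ to signal that it has finished. We show that for small $\delta$ the optimal time in this game has order
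$$\big(B+\varepsilon^{-2}+\min\{\kappa^{-2},B\varepsilon^{-2}\}\big)\log(1/\delta).$$
It thus depends on a payoff that affects neither the equilibrium nor its gaps.

Our first contribution is a simple leader algorithm, with one follower algorithm for each setting. With probability $1-\delta$, the target pair is played in *every* round after $\tilde O(AB/\varepsilon^2)$ (Theorems 1 and 2). The only inputs are $A$, $B$ and $\delta$, and the players do not signal.

Our main contribution is a characterization for each game. We give algorithms that converge in time $O((H+\Pi)\log(1/\delta))$, plus a term independent of $\delta$ (Theorem 3). We prove a matching lower bound for all decentralized algorithms (Theorem 4). To our knowledge, no instance-optimal bound was previously known in either setting, even for a central controller.

## 2 Related Work

**Learning in Stackelberg games.** Bai et al. (2021) learn approximate equilibria with $\tilde O(AB/\varepsilon^2)$ centrally chosen samples, for a prescribed accuracy $\varepsilon$. Kao et al. (2022) treat decentralized players with a common reward. Apart from Yu and Chen (2024), the closest work is Donahue et al. (2024). They show that worst-case regret against the exact equilibrium is linear, and obtain $T^{2/3}$ rates against relaxed benchmarks. Their explore-then-commit scheme, in which the leader discards early samples, can be tuned to *known* follower and leader gaps $\Delta_1,\Delta_2$ to take $\tilde O(AB/\Delta_1^2+A/\Delta_2^2)$ rounds. Theorem 4 shows that this rate is unattainable when the gaps are unknown. They also let a leader that observes replies be optimistic over the follower's surviving actions. Section 4 uses a related idea without that observation.

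**Follower manipulation.** Gan et al. (2019) and Birmpas et al. (2020) study followers who imitate false payoffs. We take the online formulation from Yu and Chen (2024), together with their device of answering unwanted actions by the leader's worst response. Kocabay et al. (2026) consider the opposite direction, where an informed leader deceives a UCB follower.

**Pure exploration and implicit communication.** We build on successive elimination (Even-Dar et al., 2006), whose last-iterate behavior for one learner is analyzed by Liu et al. (2024). Garivier et al. (2016) study centralized identification of maximin actions. Section 6 combines the explore-then-verify approach of Karnin (2016) with the send-then-confirm scheme of Yamamoto and Itoh (1979). Agreed schedules and signaling through actions are established tools in cooperative multi-player bandits (Boursier and Perchet, 2019; Xu et al., 2026). Our lower bounds use changes of measure in the tradition of Kaufmann et al. (2016). The bound on $\Pi$ joins two such changes by a third that the leader cannot see.

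## 3 Preliminary

A game $G=(\mu_l,\mu_f)$ is a pair of $A\times B$ matrices, with $A,B\ge2$. Rows are leader actions, columns are follower actions, and $c=(a,b)$ denotes a cell. In round $t$ the leader picks $a_t$, and the follower sees it and picks $b_t$. A fresh pair of rewards in $[0,1]^2$ is then drawn, with means $\mu_l(a_t,b_t)$ and $\mu_f(a_t,b_t)$. The leader observes its own reward and nothing else. The follower observes its own reward and, with side information, the leader's reward too.

Define
$$g(a,b)=\max_{b'}\mu_f(a,b')-\mu_f(a,b),\qquad w(a)=\min_b\mu_l(a,b),\qquad W=\max_a w(a).$$
A cell $(a,b)$ is *qualified* if $\mu_l(a,b)>w(a')$ for all $a'\ne a$. Equivalently, some response function makes it the leader's strict favorite. A qualified cell has $\mu_l\ge W$. Each setting has a *target* $c^*=(a^*,b^*)$, and every other cell $c$ has a margin $\Gamma(c)>0$.

- **Limited information.** The target is the Stackelberg equilibrium: $b^*$ is the only best response to $a^*$, and every best response to another row pays the leader less than $\mu_l(c^*)$. We put $\Gamma(c)=g(c)$ in row $a^*$, and $\Gamma(c)=\max\{g(c),\mu_l(c^*)-\mu_l(c)\}$ in other rows.
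- **Side information.** The target is the best manipulation pair: $c^*$ is qualified, and $\Gamma(c)=\max\{\mu_f(c^*)-\mu_f(c),\,W-\mu_l(c)\}$ is positive for all $c\ne c^*$. In particular, $c^*$ uniquely maximizes $\mu_f$ over qualified cells.

We assume that the game has a target, which is the case whenever each matrix has distinct entries. In both settings the target is qualified, so $s_a=\mu_l(c^*)-w(a)$ is positive for $a\ne a^*$. For $\delta\in(0,1)$ let
$$\varepsilon=\min\Big\{\min_{c\ne c^*}\Gamma(c),\ \min_{a\ne a^*}s_a\Big\},\qquad \Lambda=\log\frac{AB\log_2(16/\varepsilon)}{\delta}.$$
In the notation of Yu and Chen (2024), $\varepsilon\ge\min\{\Delta_1,\Delta_2\}$ in the first setting and $\varepsilon\ge\min\{\Delta_3,\Delta_4,\Delta_6\}$ in the second. (As in their proof, cells that tie with $c^*$ for the follower count toward $\Delta_6$.) We do not need their worst-response gap $\Delta_5$.

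The *convergence time* $\tau\in\{0,1,\dots,\infty\}$ is the last round in which $(a_t,b_t)\ne c^*$. A pair of algorithms is *$\delta$-convergent* if $\mathbb P(\tau<\infty)\ge1-\delta$ in every game that has a target. Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants, $0^{-2}=\infty$, and algorithms break ties by index.

## 4 A best-responding follower with limited information

Put $\beta_i=2^{-i}$ and $m_i=\lceil \tfrac12 4^i\log(8ABi^2/\delta)\rceil$. The plays of each row are divided into phases $i=1,2,\dots$, and phase $i$ consists of $B$ *slots* of $m_i$ plays each. Both players can identify the current slot by counting plays of the row. Let $\hat l_i(a,j)$ and $\hat f_i(a,j)$ be the leader's and follower's average rewards in slot $j$ of phase $i$ of row $a$.

### 4.1 Algorithm for the follower

The follower runs successive elimination in each row, but does not shorten its schedule when it discards a column.

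> **Algorithm 1 (SlotBR).** For each row $a$, let $\mathcal B_1(a)$ contain all columns. In phase $i$ of row $a$:
> 1. In slot $j$, play $j$ if $j\in\mathcal B_i(a)$, and play $\min\mathcal B_i(a)$ otherwise.
> 2. At the end, set $\mathcal B_{i+1}(a)=\{b\in\mathcal B_i(a):\hat f_i(a,b)\ge\max_{b'\in\mathcal B_i(a)}\hat f_i(a,b')-2\beta_i\}$.

This protects the follower whatever the leader does.

**Proposition 1.** *Let $\Delta_1$ be the smallest positive value of $g$. Against any leader, with probability at least $1-\delta$, SlotBR satisfies*
$$\sum_{t=1}^\infty g(a_t,b_t)=O\Big(\frac{AB}{\Delta_1}\log\frac{AB\log_2(16/\Delta_1)}{\delta}\Big).$$

### 4.2 Last-iterate convergence of SlotElim–SlotBR

With high probability, one slot of every phase is devoted to a best response. The leader does not know which slot it is. Nevertheless, the smallest and largest slot averages bracket the value of the row up to sampling error, however small the follower's gaps are. The bracket narrows as the follower learns.

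> **Algorithm 2 (SlotElim).** Let $\mathcal A_1$ contain all rows. For $i=1,2,\dots$:
> 1. Play each $a\in\mathcal A_i$ for $Bm_i$ rounds.
> 2. Compute $\hat w_i(a)=\min_j\hat l_i(a,j)$ and $\hat W_i=\max_{a\in\mathcal A_i}\hat w_i(a)$.
> 3. Set $\mathcal A_{i+1}=\{a\in\mathcal A_i:\max_j\hat l_i(a,j)\ge\hat W_i-2\beta_i\}$.

**Theorem 1 (Convergence with limited information).** *If the leader runs SlotElim and the follower runs SlotBR, then with probability at least $1-\delta$ play converges to the Stackelberg equilibrium, with $\tau=O(AB\varepsilon^{-2}\Lambda)$.*

Appendix A proves both statements.

## 5 A manipulative follower with noisy side information

The leader still runs SlotElim. The follower now sees the leader's rewards, so it can reproduce $\mathcal A_i$, $\hat w_i$ and $\hat W_i$. Its main risk is to punish a row too early and lose it for good. It therefore explores until it is sure of the target.

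> **Algorithm 3 (SlotFM).** Play column $j$ in slot $j$ until a cell is *locked*. At the end of the leader's phase $i$, lock a cell $c=(a,b)$ with $a\in\mathcal A_i$ if both conditions hold:
> 1. $\hat l_i(c)>\hat w_i(a')+4\beta_i$ for all $a'\in\mathcal A_i\setminus\{a\}$.
> 2. Every other cell $c'$ in the rows $\mathcal A_i$ has $\hat f_i(c')<\hat f_i(c)-2\beta_i$ or $\hat l_i(c')<\hat W_i-2\beta_i$.
>
> From then on, answer $a$ by $b$, and answer each other row $a'\in\mathcal A_i$ by a column attaining $\hat w_i(a')$.

**Theorem 2 (Convergence with side information).** *If the leader runs SlotElim and the follower runs SlotFM, then with probability at least $1-\delta$ play converges to the best manipulation pair, with $\tau=O(AB\varepsilon^{-2}\Lambda)$.*

See Appendix B for the proof. Compared with Theorems 3 and 5 of Yu and Chen (2024), Theorems 1 and 2 reduce the exponent of the inverse gap from five to two and remove the tuning. They also control both players' actions in all later rounds.

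## 6 Instance-optimal convergence in both settings

### 6.1 The complexity of a game

Let $Q=\sum_{a\ne a^*}s_a^{-2}$. With limited information, define
$$H=\sum_{c\ne c^*}\Gamma(c)^{-2}.$$
With side information, put $\Gamma_\theta(c)=\max\{\mu_f(c^*)-\mu_f(c),\,\theta-\mu_l(c),\,0\}$ and define
$$H=Q+\inf_{\theta<W}\big[S(\theta)+R(\theta)\big],$$
$$S(\theta)=\min_a\sum_b(\mu_l(a,b)-\theta)_+^{-2},\qquad R(\theta)=\sum_{c\ne c^*}\Gamma_\theta(c)^{-2}.$$
The three terms pay for showing that $c^*$ is qualified, that $W>\theta$, and that every other cell is worse for the follower or has $\mu_l<\theta$.

In both settings, the follower's influence on the leader and the price of decentralization are
$$\kappa=\max_{a,b,b'}\big(\mu_l(a,b)-\mu_l(a,b')\big),\qquad \Pi=\min\{\kappa^{-2},\,BQ\}.$$
The definitions give $Q\le H$, hence $\Pi\le BH$, and
$$AB-1\le\sum_{c\ne c^*}\Gamma(c)^{-2}\le H\le H+\Pi=O(AB/\varepsilon^2).\tag{1}$$
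For the last bound with side information, take $\theta=W-\varepsilon/2$.

### 6.2 An algorithm with signaling

The leader can *announce* bits without error by playing row 1 or row 2. The follower can answer only by shifting the leader's noisy reward, so one bit at confidence $1-\delta$ costs about $\kappa^{-2}\log(1/\delta)$ rounds. We arrange that only one of the follower's bits per epoch needs this confidence.

For positive radii $r=(r_c)$, let $\mathrm{Box}(G,r)$ be the set of pairs of real matrices whose two entries at each cell $c$ are within $r_c$ of those of $G$. Call $r$ a *certificate* for $G$ if every member of this box has the same target as $G$. Its *cost* is $\sum_c r_c^{-2}$. Certificates exist by Lemma 2 below. Their cost exceeds 1, because the zero game has no target. A *plan* is a cell $\hat c$ together with positive integers $(x_c)$ of sum at most $2AB$. There are at most $2^{3AB}$ plans, and we fix one as the default.

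> **Algorithm 4 (Verify).** In epoch $k=1,2,\dots$, put $n=2^k$, $M=ABn$, $\delta_k=\delta/(10k^2)$ and $L=\log(4AB/\delta_k)$.
>
> 1. **Slots.** For $M$ rounds, run fresh copies of SlotElim and SlotBR (SlotFM with side information) at confidence $\delta_k$. The leader announces whether a single row remains. If so, it *commits* to playing that row forever. The follower then plays its locked column if it has one. Otherwise it restarts SlotBR on that row at confidence $\delta/2$, now skipping the slots of discarded columns.
> 2. **Pilot.** Play every cell $n$ times in a fixed order. Both players round their averages to multiples of $1/n$, and the leader announces its own. The follower now holds an estimated game $\hat G$. Both select $(\bar a,b^+,b^-)$ maximizing $\hat\mu_l(\bar a,b^+)-\hat\mu_l(\bar a,b^-)$.
> 3. **Plan.** If $\hat G$ has a target $\hat c$, the follower picks a certificate $\hat r$ for $\hat G$ whose cost $\hat h$ is at most twice the infimum, and sets $x_c=\lceil AB\hat r_c^{-2}/\hat h\rceil$. Otherwise it picks the default plan. It sends the plan as $3AB$ bits while the leader plays $\bar a$. Each bit consists of $n$ plays of $b^+$ and $n$ plays of $b^-$, in one order or the other, and is decoded by comparing the two averages. The leader announces the plan it decoded, or the default if the string is invalid. Both use the announced plan from here on.
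> 4. **Test.** Play every cell $c$ another $nx_c$ times in a fixed order. Round and announce as in Step 2, obtaining $\tilde G$ from these new samples. With $\rho_c=\sqrt{L/(2nx_c)}+1/n$, the follower *accepts* if every member of $\mathrm{Box}(\tilde G,\rho)$ has target $\hat c$.
> 5. **Verdict.** The leader plays $\bar a$ for $2M$ rounds. The follower plays $b^+$ in the first half. In the second half it plays $b^-$ if it accepts and $b^+$ if not. The leader *commits* if its first-half average exceeds its second-half average by more than $\sqrt{L/M}$, and announces its decision. After a commitment, $\hat c$ is played forever.

The leader's algorithm is identical in the two settings. Errors in Steps 2 and 3 only waste an epoch, because correctness rests on the other steps.

**Theorem 3 (Instance-dependent upper bound).** *In either setting, Verify has $\tau=O(AB\varepsilon^{-2}\Lambda)$ with probability at least $1-\delta$, and so is $\delta$-convergent. Moreover, for every $\eta\in(0,1)$, with probability at least $1-\delta-\eta$,*
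$$\tau=O\Big((H+\Pi)\Big(\Lambda+AB\log\frac{AB}{\eta}\Big)\Big).$$

### 6.3 A matching lower bound

Call a game *standard* if it has a target and its rewards are independent Bernoulli variables with means in $[1/4,3/4]$.

**Theorem 4 (Instance-dependent lower bound).** *Fix either setting and $\delta<1/64$. If a $\delta$-convergent pair has $\mathbb P(\tau\le T)\ge1/2$ in a standard game, then*
$$T\ge\frac{H}{660}\log\frac1{64\delta}\qquad\text{and}\qquad T\ge\frac{\Pi}{40}\log\frac1{64\delta}.$$
*The first inequality also holds for a central controller that observes everything.*

Let $T^*(G,\delta)$ be the smallest median of $\tau$ in $G$ over all $\delta$-convergent pairs, including pairs designed with $G$ in mind.

**Corollary 1 (Optimal convergence time).** *In either setting, for every standard game and every $\delta$ with $\log(1/\delta)\ge AB\log(AB)+\log\log_2(16/\varepsilon)$,*
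$$T^*(G,\delta)=\Theta\big((H+\Pi)\log(1/\delta)\big),$$
*and Verify attains this order. If the leader observes the follower's actions, or if play is centrally controlled, the optimal order is $H\log(1/\delta)$.*

Appendix C contains the proofs.

## 7 Examples

**The price of decentralization.** In Table 1 with limited information, $H=\varepsilon^{-2}+8(B-1)$ and $\Pi=\min\{\kappa^{-2},B\varepsilon^{-2}\}$. For $\kappa=0$ and $\varepsilon\le B^{-1/2}$, hiding the follower's actions slows convergence by a factor of order $B$. No larger factor is possible, since $\Pi\le BH$.

**The worst case.** Take $\kappa=0$ in Table 1 and repeat the second row to obtain $A$ rows. In both settings the target is $(a_1,b_1)$, the gap is $\varepsilon$, and $\Pi=(A-1)B/\varepsilon^2$. For $\delta\le1/128$, Theorems 1 and 2 are therefore optimal up to replacing $\Lambda$ by $\log(1/\delta)$.

## 8 Conclusion

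For both kinds of follower, the optimal convergence time is the centralized complexity plus an explicit price for the follower's hidden actions. The price is the cheaper of two costs: receiving one reliable bit from the follower, and checking all $B$ replies to every competing action.

Our bounds match on each instance when $\delta$ is small. For moderate $\delta$ we prove optimality only in the worst case, up to logarithms. The lower bound on $\Pi$ uses the requirement of convergence in games where the leader's rows are constant. Such games are allowed by Yu and Chen (2024) with limited information, and by our assumptions in both settings. As in their work, the guarantees concern prescribed algorithms. We do not claim that these form an equilibrium of the repeated game, or that Verify is computationally efficient.

## Appendix A. Proofs for Section 4

For $x\in(0,1]$, let $i(x)$ be the first $i$ with $8\beta_i<x$. Then $2^{i(x)}\le16/x$. Since $m_i\le4^i\log(8ABi^2/\delta)$,
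$$\sum_{i\le i(x)+1}m_i=O\Big(x^{-2}\log\frac{AB\log_2(16/x)}{\delta}\Big).\tag{2}$$

**Lemma 1.** *Suppose each slot uses one column, chosen before the slot starts. With probability at least $1-\delta$, for every $i$, both averages of every completed slot of phase $i$ are within $\beta_i$ of the means of the cell played.*

*Proof.* We may draw all rewards of a slot when it starts. Conditionally on the past, Hoeffding's inequality bounds the failure probability of one average by $2e^{-2m_i\beta_i^2}\le\delta/(4ABi^2)$. Phase $i$ has at most $2AB$ averages, and $\sum_i\delta/(2i^2)<\delta$. ∎

The rest of Appendix A and all of Appendix B take place on this event.

### A.1 Proof of Proposition 1

The average of a surviving best response is at most $2\beta_i$ below that of any other surviving column. So best responses are never discarded. A column that survives phase $i$ therefore has $g\le4\beta_i=8\beta_{i+1}$. Together with $g\le1\le8\beta_1$, this gives
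$$g(a,b)\le8\beta_i\qquad\text{for all } i \text{ and all } b\in\mathcal B_i(a).\tag{3}$$
From phase $i(\Delta_1)$ on, only best responses are played. Each row thus contributes at most $\sum_{i<i(\Delta_1)}8\beta_iBm_i$. Summing this geometric series and then summing over rows gives the claim. ∎

### A.2 Proof of Theorem 1

In every phase, every active row has a slot devoted to a best response. Hence $\hat W_i\le\mu_l(c^*)+\beta_i$. If $a^*\in\mathcal A_i$, then $\hat l_i(a^*,b^*)\ge\mu_l(c^*)-\beta_i\ge\hat W_i-2\beta_i$. So $a^*$ is never removed.

Let $I=i(\varepsilon)$. By (3), every cell played in phase $I$ or later has $g<\varepsilon$. In row $a^*$ the only such cell is $c^*$. In other rows such a cell has $\mu_l\le\mu_l(c^*)-\varepsilon$, because its margin is at least $\varepsilon$. Thus every $a\in\mathcal A_I\setminus\{a^*\}$ satisfies
$$\max_j\hat l_I(a,j)\le\mu_l(c^*)-\varepsilon+\beta_I<\mu_l(c^*)-3\beta_I\le\hat w_I(a^*)-2\beta_I,$$
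and is removed. Therefore $\tau\le AB\sum_{i\le I}m_i$, and (2) completes the proof. ∎

## Appendix B. Proof for Section 5

**The target survives exploration.** Consider the phases up to and including the one in which a cell is locked. In these phases slot $j$ uses column $j$, so $\hat W_i\le W+\beta_i$. A removed row therefore satisfies
$$\max_b\mu_l(a,b)<\hat W_i-\beta_i\le W.\tag{4}$$
Fix a row $a_0$ with $w(a_0)=W$. By (4), $a_0$ survives. So does $a^*$, since $\mu_l(c^*)\ge W$. In particular $|\hat W_i-W|\le\beta_i$.

**Only the target can be locked.** Suppose $c\ne c^*$ is locked in phase $i$. We have $\hat l_i(c^*)\ge W-\beta_i\ge\hat W_i-2\beta_i$. Condition 2 with $c'=c^*$ then forces $\mu_f(c)>\mu_f(c^*)$. Since $\Gamma(c)>0$, it follows that $\mu_l(c)<W$, so $c$ is not in row $a_0$. Condition 1 with $a'=a_0$ now gives $\mu_l(c)>W+2\beta_i$, a contradiction.

**The target is locked by phase $i(\varepsilon)$.** Suppose nothing is locked before phase $i=i(\varepsilon)$. For each active $a'\ne a^*$ we have $\hat l_i(c^*)-\hat w_i(a')\ge s_{a'}-2\beta_i>4\beta_i$. For each cell $c'\ne c^*$ in an active row,
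$$\max\{\hat f_i(c^*)-\hat f_i(c'),\ \hat W_i-\hat l_i(c')\}\ge\Gamma(c')-2\beta_i>2\beta_i.$$
So $c^*$ meets both conditions.

**One more phase suffices.** Let $c^*$ be locked in phase $i$. By Condition 1, the cell now played in any other row has $\mu_l<\mu_l(c^*)-2\beta_i=\mu_l(c^*)-4\beta_{i+1}$. In phase $i+1$, all slot averages of that row are below $\mu_l(c^*)-3\beta_{i+1}\le\hat w_{i+1}(a^*)-2\beta_{i+1}$. Hence $\mathcal A_{i+2}=\{a^*\}$, and $\tau\le AB\sum_{i\le i(\varepsilon)+1}m_i$. Theorem 2 follows from (2). ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 3

**Lemma 2.** *In either setting, a game with a target has a certificate of cost at most $20H$.*

*Proof.* We list strict inequalities that hold in $G$ and force the target to be $c^*$.

With limited information, we list one inequality for each $c=(a,b)\ne c^*$. If $\Gamma(c)=g(c)$, it is $\mu_f(a,b')>\mu_f(c)$, where $b'$ is a best response to $a$ in $G$. Otherwise $a\ne a^*$, and it is $\mu_l(c^*)>\mu_l(c)$. The slack is $\Gamma(c)$. Under these inequalities, every best-response cell other than $c^*$ lies outside row $a^*$ and pays the leader less than $c^*$ does.

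With side information, choose $\theta<W$ with $Q+S(\theta)+R(\theta)\le\frac{10}9H$, and a row $a_0$ attaining $S(\theta)$. List:

- $\mu_l(c^*)>\mu_l(a,b_a)$ for each $a\ne a^*$, where $b_a$ attains $w(a)$ in $G$;
- $\mu_l(a_0,b)>\theta$ for each $b$;
- for each $c\ne c^*$, whichever of $\mu_f(c^*)>\mu_f(c)$ and $\theta>\mu_l(c)$ has more slack.

The first group makes $c^*$ qualified and the second gives $W>\theta$. The third then makes all margins positive.

In both settings the inverse squared slacks sum to at most $\frac{10}9H$. Every cell occurs in some inequality, and each inequality involves at most two cells. Let $r_c$ be one third of the smallest slack involving $c$. Then all the inequalities hold throughout $\mathrm{Box}(G,r)$, and $\sum_cr_c^{-2}\le2\cdot9\cdot\frac{10}9H=20H$. ∎

**The good event.** Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds for the follower's final run of SlotBR, if there is one, and that the following hold in every epoch whenever the relevant step is reached:

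1. the conclusion of Lemma 1 in Step 1;
2. $G\in\mathrm{Box}(\tilde G,\rho)$ in Step 4;
3. the difference of averages in Step 5 is at distance less than $\sqrt{L/M}$ from its conditional mean.

Conditionally on the past, these fail with probability at most $\delta_k$, $4ABe^{-L}=\delta_k$ and $2e^{-L}\le\delta_k$, by Lemma 1 and Hoeffding's inequality. So $\mathbb P(\mathcal E^c)\le\delta/2+3\sum_k\delta_k<\delta$.

**Commitments are correct on $\mathcal E$.** If the follower does not accept, the difference in Step 5 has mean zero, and the leader does not commit. If it accepts, item 2 gives $\hat c=c^*$.

A commitment in Step 1 is to $a^*$, and any locked cell is $c^*$, by Appendices A and B. Suppose that SlotFM has locked nothing. Then (4) holds for every $a\ne a^*$, so $w(a^*)=W$. Hence $\Gamma(c)=\mu_f(c^*)-\mu_f(c)>0$ for the other cells of row $a^*$.

So in both settings, whenever SlotBR is restarted, $b^*$ is the unique best response and $g=\Gamma$ on the rest of the row. By (2) and (3), the restarted run discards all other columns within
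$$2\sum_{b\ne b^*}\ \sum_{i<i(\Gamma(a^*,b))}m_i=O(H\Lambda)$$
rounds. Epoch $k$, including announcements, lasts $O(M_k)$ rounds, where $M_k=AB2^k$. Therefore, on $\mathcal E$,
$$\text{a commitment by epoch }k\text{ implies }\tau=O(M_k+H\Lambda).\tag{5}$$

**Choosing an epoch.** Let $AB/2\le X=O(AB/\varepsilon^2)$ and $Y\ge\Lambda$, and let $C_1$ be a universal constant. Then some $k$ satisfies
$$C_1X(Y+\log k)\le M_k=O(XY).\tag{6}$$
Indeed, take the first $k$ with $M_k\ge C_0XY$, where $C_0\ge2$. Then $M_k\le2C_0XY$, so $\log k\le\log\log_2(2C_0XY)=O(Y+\log C_0)$. A large enough universal $C_0$ gives (6). Note also that $L=O(\Lambda+\log k)$, and that replacing $\delta$ by $\delta_k$ changes $\Lambda$ to $O(\Lambda+\log k)$.

**The first bound.** Apply (6) with $X=AB/\varepsilon^2$ and $Y=\Lambda$. By the proofs of Theorems 1 and 2, on $\mathcal E$ Step 1 of epoch $k$ leaves a single row, unless a commitment came earlier. Now use (5) and (1).

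For the second bound, apply (6) with $X=H+\Pi$ and $Y=\Lambda+AB\log(AB/\eta)$. There are two cases.

**Case 1: $\kappa^{-2}>16BQ$.** Here $\Pi=BQ$, and $\kappa<s_a/4$ for all $a\ne a^*$. Every leader mean in row $a^*$ exceeds every leader mean in row $a$ by at least $s_a-2\kappa>s_a/2>4\beta_{i(s_a)}$. On $\mathcal E$ the row $a^*$ survives Step 1, so row $a$ is removed by the end of phase $i(s_a)$. By (2), a single row remains after at most
$$2B\sum_{a\ne a^*}\ \sum_{i\le i(s_a)}m_i=O\big(BQ(\Lambda+\log k)\big)$$
rounds. This is at most $M_k$ for large $C_1$, and (5) applies.

**Case 2: $\kappa^{-2}\le16BQ$.** Here $\kappa^{-2}\le16\Pi$. Put $h=20H$ and $\zeta=\min\{(32h)^{-1/2},\kappa/8\}$, so that $\zeta^{-2}=O(X)$. For large $C_1$, epoch $k$ satisfies
$$n\ge2\zeta^{-2}\log(8AB/\eta),\qquad M\ge256hL,\qquad M\ge16\kappa^{-2}L.$$
In particular $1/n\le\zeta/4$. Suppose Step 2 of this epoch is reached. Except with probability $4ABe^{-n\zeta^2/2}\le\eta/2$, all pilot averages are within $\zeta/2$ of their means. Then $\hat G$ is within $\zeta$ of $G$ entrywise, and
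$$\mu_l(\bar a,b^+)-\mu_l(\bar a,b^-)\ge\kappa-4\zeta\ge\kappa/2.$$
Each bit of Step 3 is then misread with probability at most $e^{-n\kappa^2/4}\le\eta/(8AB)$. So, except with total probability $\eta$, the pilot is accurate and the plan arrives intact. Assume this and $\mathcal E$.

Let $r$ be the certificate of Lemma 2. Since $r_c\ge h^{-1/2}\ge2\zeta$, we have $\mathrm{Box}(\hat G,r/2)\subseteq\mathrm{Box}(G,r)$. Hence $\hat c=c^*$ and $r/2$ is a certificate for $\hat G$, which gives $\hat h\le8h$. Consequently $\hat r_c\ge(8h)^{-1/2}\ge2\zeta$. As $nx_c\ge M\hat r_c^{-2}/\hat h$,
$$\rho_c\le\hat r_c\sqrt{\frac{8hL}{2M}}+\frac\zeta4\le\frac{\hat r_c}4.$$
By item 2 of $\mathcal E$,
$$\mathrm{Box}(\tilde G,\rho)\subseteq\mathrm{Box}(G,\hat r/2)\subseteq\mathrm{Box}(\hat G,\hat r),$$
so the follower accepts. The difference in Step 5 has mean at least $\kappa/2\ge2\sqrt{L/M}$. By item 3 the leader commits, and (5) completes the proof. ∎

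### C.2 Proof of Theorem 4

All games here have independent Bernoulli rewards. Let $N_c\le\infty$ be the total number of plays of cell $c$. For two games $G,G'$, put
$$d_c^2=(\mu_l(c)-\mu_l'(c))^2+(\mu_f(c)-\mu_f'(c))^2.$$
Since $\tau$ is not a stopping time, we need a change of measure for events of the whole trajectory.

**Lemma 3.** *Let $G,G'$ be any games, with the means of $G'$ in $[1/8,7/8]$. If $\sum_cN_cd_c^2\le x$ on an event $E$, with $\infty\cdot0=0$, then $\mathbb P_{G'}(E)\ge\mathbb P_G(E)^2e^{-10x}$.*

*Proof.* Define a law $\mathbb P''$ that draws the rewards of round $t$ from $G'$ if $\sum_{s\le t}d^2_{(a_s,b_s)}\le x$, and from $G$ otherwise. The switch never happens on $E$, so $\mathbb P''(E)=\mathbb P_{G'}(E)$.

For $p'\in[1/8,7/8]$, the likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(p')$ has second moment
$$1+\frac{(p-p')^2}{p'(1-p')}\le e^{10(p-p')^2}$$
under the latter. Let $Z_t$ be the density of $\mathbb P_G$ with respect to $\mathbb P''$ on the first $t$ rounds. Let $V_t\le x$ be the sum of $d^2$ over those of the first $t$ rounds that were drawn from $G'$. Then $Z_t^2e^{-10V_t}$ is a $\mathbb P''$-supermartingale, so $\mathbb E''Z_t^2\le e^{10x}$. The martingale $Z_t$ therefore converges in $L^2$ to the density on whole trajectories. By Cauchy–Schwarz, $\mathbb P_G(E)^2\le e^{10x}\,\mathbb P''(E)$. ∎

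Now let $G$ be the standard game of the theorem and $E=\{\tau\le T\}$. For $c\ne c^*$ put $\bar N_c=\mathbb E_G[N_c\mid E]$, so that $\sum_{c\ne c^*}\bar N_c\le T$. Put
$$\ell=\frac1{20}\log\frac1{16\delta},\qquad U=T/\ell.$$

Call $G'$ a *rival* if its means lie in $(1/8,7/8)$ and it is a limit of games that agree with $G$ at $c^*$ but have a different target. For a game that agrees with $G$ at $c^*$, the limit condition holds if an arbitrarily small change outside $c^*$ rules out $c^*$ by strict inequalities. Indeed, a further small change outside $c^*$ makes the entries of each matrix distinct, and the game then has a target.

**Lemma 4.** *Every rival satisfies $\sum_{c\ne c^*}\bar N_cd_c^2\ge\ell$.*

*Proof.* By continuity, we may assume that $G'$ itself has a target other than $c^*$. Then $\mathbb P_{G'}(E)\le\delta$. Let $y$ be the sum in the statement and $E'=E\cap\{\sum_cN_cd_c^2\le2y\}$. Markov's inequality gives $\mathbb P_G(E')\ge1/4$. Lemma 3 gives $\delta\ge e^{-20y}/16$. ∎

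**The term $H$ with limited information.** Fix $c\ne c^*$. Raise $\mu_f(c)$ by $g(c)$. If $c$ is outside row $a^*$, also raise $\mu_l(c)$ to $\max\{\mu_l(c),\mu_l(c^*)\}$. A small further increase makes $c$ the unique best response in its row and, outside row $a^*$, better for the leader than $c^*$. So this game is a rival, and $2\bar N_c\Gamma(c)^2\ge\ell$. Summing over $c$ gives $H\le2U$.

**The term $H$ with side information.** Fix $a\ne a^*$ and replace each leader mean in row $a$ by its maximum with $\mu_l(c^*)$. A small further increase disqualifies $c^*$, so this game is a rival. Hence $s_a^2\sum_b\bar N_{(a,b)}\ge\ell$, and summing over $a$ gives $Q\le U$.

To *promote* a cell $c\ne c^*$ to level $\theta$, replace $\mu_f(c)$ by $\max\{\mu_f(c),\mu_f(c^*)\}$ and $\mu_l(c)$ by $\max\{\mu_l(c),\theta\}$. This has $d_c^2\le2\Gamma_\theta(c)^2$. If every other row contains a leader mean at most $\theta$, the result is a rival: a small further increase makes $c$ qualified and better for the follower than $c^*$.

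Promotion to level $W$ gives $2\bar N_c\Gamma(c)^2\ge\ell$ for every $c\ne c^*$, so $R(W)\le2U$. Let $\gamma=\min_{c\ne c^*}\Gamma(c)$. Then $\gamma^{-2}\le2U$. Since all margins are at most $1/2$, we also have $U\ge2(AB-1)\ge3B$.

Put $\theta_0=W-\gamma/2$. Then $\Gamma_{\theta_0}\ge\Gamma/2$, so $R(\theta_0)\le8U$. If $S(\theta_0)\le24U$, we conclude that $H\le33U$.

Suppose instead that $S(\theta_0)>24U$. The function $S$ is continuous and nondecreasing on $(-\infty,W)$, and $S(1/8)\le64B<24U$. So $S(\theta)=24U$ for some $\theta\in(1/8,\theta_0)$. As $\mu_l(c^*)\ge W$, we have $(\mu_l(c^*)-\theta)^{-2}\le4\gamma^{-2}\le8U$. Therefore each row $a$ with $w(a)>\theta$ satisfies
$$\sum_{b:\,(a,b)\ne c^*}(\mu_l(a,b)-\theta)^{-2}\ge16U.$$
Such a row contains a cell $z_a\ne c^*$ with
$$\bar N_{z_a}(\mu_l(z_a)-\theta)^2\le\frac1{16U}\sum_{b:\,(a,b)\ne c^*}\bar N_{(a,b)}.$$
The right-hand sides sum over rows to at most $T/(16U)=\ell/16$.

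Given $c\ne c^*$, lower $\mu_l(z_a)$ to $\theta$ in each of these rows other than the row of $c$, and promote $c$ to level $\theta$. The result is a rival, so
$$2\bar N_c\Gamma_\theta(c)^2\ge\ell-\ell/16\ge\ell/2.$$
Summing over $c$ gives $R(\theta)\le4U$, and hence $H\le29U$.

In every case $H\le33U$, which gives the first inequality of the theorem. The argument did not restrict what the algorithms observe.

**The term $\Pi$, in both settings.** We change the game three times.

*First, flatten the leader's rows.* Let $G_1$ have leader mean $\mu_l(c^*)$ throughout row $a^*$ and $w(a)$ throughout each other row $a$. Its follower matrix is $\mu_f$. Relative to $G$ we have $d_{c^*}=0$ and $d_c\le\kappa$ for all $c$. Let
$$F=\{a_t=a^*\text{ for all }t>T\}\supseteq E.$$
Lemma 3, applied to $E$, gives $p:=\mathbb P_{G_1}(F)\ge\frac14e^{-10T\kappa^2}$.

*Second, make the follower indifferent.* Obtain $G_2$ from $G_1$ by setting every follower mean outside row $a^*$ to $\max_b\mu_f(a^*,b)$. In both games, the leader's reward can be read from an independent Bernoulli sequence attached to its row, whatever the follower does. The leader's actions depend only on these sequences and its random seed. Hence $\mathbb P_{G_2}(F)=p$.

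*Third, plant a new target.* For cells outside row $a^*$ put $N'_c=\mathbb E_{G_2}[N_c\mid F]$. These numbers sum to at most $T$. So some cell $c=(a,b)$ with $a\ne a^*$ has $N'_cs_a^2\le T/(BQ)$. By Markov's inequality, $F'=F\cap\{N_c\le2N'_c\}$ has $\mathbb P_{G_2}(F')\ge p/2$.

For small $\xi>0$, obtain $G_3$ from $G_2$ by adding $s_a+\xi$ to $\mu_l(c)$, adding $2\xi$ to $\mu_f(c)$, and adding $\xi$ to $\mu_f(a',b)$ for $a'\notin\{a,a^*\}$. The cell $c$ is now the strict maximum of both matrices, so it is the target in either setting. Thus $\mathbb P_{G_3}(F')\le\delta$. On $F'$, the sum in Lemma 3 for the pair $G_2,G_3$ is at most $2N'_c(s_a+\xi)^2+4T\xi^2$. Letting $\xi\to0$ gives
$$\delta\ge\frac{p^2}4e^{-20T/(BQ)}\ge\frac1{64}\exp\Big(-20T\Big(\kappa^2+\frac1{BQ}\Big)\Big)\ge\frac1{64}e^{-40T/\Pi}.$$
This is the second inequality. ∎

### C.3 Proof of Corollary 1

The assumption on $\delta$ gives $\delta\le1/256$, so $\log\frac1{64\delta}\ge\frac14\log\frac1\delta$. It also gives $\Lambda+AB\log(4AB)=O(\log(1/\delta))$. Theorem 4, together with Theorem 3 for $\eta=1/4$, proves the first claim.

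If the leader observes $b_t$, run Verify with $b^+=1$ and $b^-=2$, and let the leader read the plan and the verdict directly. Commitments remain correct on $\mathcal E$, and the first bound of Theorem 3 still holds. Case 2 of Appendix C.1 now applies to every game, with $X=H$, $\zeta=(32h)^{-1/2}$ and no condition on $\kappa$. This gives median $O(H\log(1/\delta))$, which a central controller can reproduce. The first inequality of Theorem 4 matches it in both models. ∎
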